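# Strong Convergence of a Halpern-Type Shrinking Projection Scheme for Conflicting Objectives: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

Shehu's hybrid scheme for two convex objectives converges when they have a common minimizer. We ask for which parameters it finds a Pareto optimal point when they have none. For Halpern coefficients $\alpha_n\to0$ and a normalized class of unconstrained problems with small Lipschitz gradients, we give a necessary and sufficient condition. The two step sizes must be proportional up to an error $O(\alpha_n)$. Moreover, $\alpha_n$ must dominate the cube of the step size, while being negligible against its square along a nonsummable set of steps. The limit is then the nearest minimizer of a weighted sum. Sufficiency follows from a small-step convergence theorem for sums of inverse-strongly monotone mappings and a subdifferential, together with an infinite family of nonexpansive mappings.

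## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed, and convex. Given lower semicontinuous convex functions $h_1,h_2:K\to\mathbb R$, consider the problem

$$\min h_1(x),\quad \min h_2(x),\quad x\in K. \tag{1.1}$$

A point $x\in K$ is *Pareto optimal* if no $y\in K$ satisfies $h_k(y)\le h_k(x)$ for $k=1,2$ with at least one strict inequality. For $\tau>0$, every point of

$$S_\tau:=\operatorname{argmin}_K(h_1+\tau h_2)$$

is Pareto optimal. The objectives *conflict* if they have no common minimizer.

Martinez-Yanes and Xu [1] built a hybrid projection method on the iteration of Halpern [2]. Takahashi et al. [3] introduced the shrinking projection method, which retains every half-space that it generates. Shehu [4] combined these constructions to solve systems of equilibrium, variational inequality, and fixed point problems. For (1.1), his scheme starts from $x_1=x_0\in K$, $C_1=K$, and reads

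$$\begin{gathered}
z_n=\operatorname*{argmin}_{y\in K}\Big\{h_1(y)+\frac{\|y-x_n\|^2}{2r_n}\Big\},\qquad
u_n=\operatorname*{argmin}_{y\in K}\Big\{h_2(y)+\frac{\|y-z_n\|^2}{2\lambda_n}\Big\},\\
y_n=\alpha_nx_0+(1-\alpha_n)u_n,\\
C_{n+1}=\big\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+\alpha_n\big(\|x_0\|^2+2\langle x_n-x_0,z\rangle\big)\big\},\\
x_{n+1}=P_{C_{n+1}}x_0 .
\end{gathered}\tag{1.2}$$

**Theorem 1.1** (Shehu [4, Theorem 4.3]). *Suppose that the set $\Omega_0$ of common minimizers of $h_1,h_2$ is nonempty. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\liminf r_n>0$, and $\liminf\lambda_n>0$, then (1.2) converges strongly to $P_{\Omega_0}x_0$.*

The assumption $\Omega_0\ne\emptyset$ excludes every problem in which the objectives have to be traded against each other. This raises our question: *for which sequences $\{r_n\},\{\lambda_n\},\{\alpha_n\}$, if any, does (1.2) find a Pareto optimal point of conflicting objectives?*

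Fixed points of a product of two resolvents solve only a regularized problem [5], so it is natural to let the steps tend to zero. For products with vanishing steps, Passty [6] proved weak convergence of averages, and Bertsekas [7] proved convergence of the iterates for convex minimization in finite dimensions. Iiduka [8] added a Halpern anchor and showed, under boundedness and slow variation conditions, that weak cluster points are optimal. Strongly convergent projection methods for sums are also known [9, 10]. They use splittings whose half-spaces contain the primal or primal-dual solutions by construction. These results do not apply to (1.2), where the splitting error can cut off a solution, and a point that has been cut off never returns. We know of no earlier convergence theorem for (1.2) to a Pareto optimal point under conflict.

We answer the question for $K=H$, $\alpha_n\to0$, and smooth objectives. The scheme solves every problem of the normalized class $\mathcal P(\delta)$ of Section 4, for some $\delta>0$, *if and only if* there are $\tau,M>0$ such that

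$$r_n^3+|\lambda_n-\tau r_n|\le M\alpha_n\quad\text{for all }n, \tag{1.3}$$

$$\sum_{n:\ \alpha_n\le\varepsilon r_n^2}r_n=\infty\quad\text{for all }\varepsilon>0. \tag{1.4}$$

No monotonicity or boundedness of the steps is assumed. In particular, the parameters of Theorem 1.1 never qualify. Neither does $\alpha_n\equiv0$, which gives the half-spaces of [3]. Thus the Halpern term, which can be omitted in the consistent case, is indispensable under conflict.

We also show that $h_2$ may be nonsmooth under a stronger divergence condition, whereas a nonsmooth $h_1$, or a constraint in both subproblems, can defeat every admissible choice of parameters.

Our estimate of the splitting error adapts the shifted comparison points that Mishchenko et al. [11, 12] used for random reshuffling. An error of third order, with the nonsmooth step placed last, already appears in their work.

## 2. Preliminaries

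The facts in this paragraph can be found in [13]. The metric projection onto a nonempty closed convex set $C$ satisfies

$$\|x-P_Cx\|^2+\|y-P_Cx\|^2\le\|x-y\|^2,\qquad x\in H,\ y\in C. \tag{2.1}$$

A mapping $A:H\to H$ is *$(1/L)$-inverse-strongly monotone* if $L\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$. It is then $L$-Lipschitz, its resolvents are everywhere defined, and

$$\|x-(I+rA)^{-1}x\|\le r\|Ax\|. \tag{2.2}$$

By the Baillon–Haddad theorem [14], an $L$-Lipschitz gradient of a convex function on $H$ is $(1/L)$-inverse-strongly monotone. If $\varphi$ is proper, lower semicontinuous, and convex, then $\operatorname{prox}_{s\varphi}=(I+s\partial\varphi)^{-1}$ is nonexpansive, and $\operatorname{prox}_{s\varphi}x\to x$ as $s\to0$ for $x\in\overline{\operatorname{dom}\varphi}$. If $A:H\to H$ is monotone and continuous, the zeros of $A+\partial\varphi$ form a closed convex set. The fixed point set $F(T)$ of a nonexpansive $T:K\to K$ is also closed and convex.

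The first lemma shows that the Halpern term acts only as a tolerance.

**Lemma 2.1.** *Let $\alpha\in[0,1)$ and $y=\alpha x_0+(1-\alpha)v$. The inequality*

$$\|y-z\|^2\le\|x-z\|^2+\alpha\big(\|x_0\|^2+2\langle x-x_0,z\rangle\big) \tag{2.3}$$

*holds if and only if*

$$\|v-z\|^2-\|x-z\|^2=\|x-v\|^2+2\langle x-v,z-x\rangle\le\alpha\Big(\frac{\|x\|^2}{1-\alpha}+\|x_0-v\|^2\Big). \tag{2.4}$$

*Proof.* The two sides of (2.3) equal, respectively,

$$\alpha\|x_0-z\|^2+(1-\alpha)\|v-z\|^2-\alpha(1-\alpha)\|x_0-v\|^2,$$

$$\alpha\|x_0-z\|^2+(1-\alpha)\|x-z\|^2+\alpha\|x\|^2 .$$

Subtract and divide by $1-\alpha$. □

The second lemma is standard for shrinking projections.

**Lemma 2.2.** *Let $C_1\supset C_2\supset\cdots$ be nonempty closed convex sets, and suppose that $x_n=P_{C_n}x_0$ is bounded. Then $\{x_n\}$ converges strongly to a point of $\bigcap_nC_n$, and $\sum_k\|x_{n_{k+1}}-x_{n_k}\|^2<\infty$ for every subsequence.*

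*Proof.* By (2.1), $\|x_k-x_n\|^2\le\|x_k-x_0\|^2-\|x_n-x_0\|^2$ for $k>n$. Thus $\|x_n-x_0\|^2$ increases to a finite limit, and both assertions follow. □

## 3. Main Results

**Theorem 3.1.** *Let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and convex, and let $K=\overline{\operatorname{dom}\varphi}$. Let $A_1,\dots,A_m:H\to H$ be $(1/L)$-inverse-strongly monotone, and let $T_i:K\to K$, $i=1,2,\dots$, be nonexpansive. Put $S=(A_1+\dots+A_m+\partial\varphi)^{-1}0$, and suppose that*

$$F:=S\cap\bigcap_{i=1}^\infty F(T_i)\neq\emptyset .$$

*For each $j$, fix either the forward rule $\xi_{n,j}=v_{n,j-1}$ or the backward rule $\xi_{n,j}=v_{n,j}$. Given $r_{n,j},s_n>0$ and $\alpha_{n,i}\in(0,1)$, let $x_1=x_0\in K\setminus\{0\}$, $C_1=K$, and*

$$\begin{gathered}
v_{n,0}=x_n,\qquad v_{n,j}=v_{n,j-1}-r_{n,j}A_j\xi_{n,j}\quad(1\le j\le m),\\
w_n=\operatorname{prox}_{s_n\varphi}v_{n,m},\qquad y_{n,i}=\alpha_{n,i}x_0+(1-\alpha_{n,i})T_iw_n,\\
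C_{n+1}=\bigcap_{i=1}^\infty\big\{z\in C_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\alpha_{n,i}\big(\|x_0\|^2+2\langle x_n-x_0,z\rangle\big)\big\},\\
x_{n+1}=P_{C_{n+1}}x_0 .
\end{gathered}\tag{3.1}$$

*Write $p=P_Fx_0$, $d=\|x_0-p\|$, $\kappa=\max_j\|A_jp\|$, and*

$$R_n=ms_n+\sum_jr_{n,j},\qquad \mu_n=\sum_j|r_{n,j}-s_n|,\qquad N_\varepsilon=\{n:\alpha_{n,1}\le\varepsilon s_n^2\}.$$

*Assume that, for some $M>0$,*

(i) *$\lim_n\alpha_{n,i}=0$ for each $i$;*

(ii) *$Lr_{n,j}\le1$ and $R_n^3+\mu_n\le M\alpha_{n,i}$ for all $n,i,j$;*

(iii) *$M\kappa(2L\kappa+2d+M\kappa)\le\rho:=\dfrac{\|x_0\|^4}{256(\|x_0\|+d)^2}$.*

*Assume also one of the following:*

(iv) *$\sum_{n\in N_\varepsilon}s_n^2=\infty$ for all $\varepsilon>0$;*

(iv′) *$T_1=I$, each $A_j$ is a gradient, $\varphi$ has a Lipschitz gradient on $H$, and $\sum_{n\in N_\varepsilon}s_n=\infty$ for all $\varepsilon>0$.*

*Then $\{x_n\}$ is well defined and converges strongly to $P_Fx_0$.*

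*Proof.* **Step 1: the splitting error.** Put $g_j=A_jp$ and $g=-\sum_jg_j\in\partial\varphi(p)$, and let

$$\Delta(x)=\varphi(x)-\varphi(p)-\langle g,x-p\rangle\ge0.$$

Suppose that $p\in C_n$. Then $x_n$ is defined, and (2.1) gives

$$\|x_n-p\|^2\le d^2-\|x_n-x_0\|^2. \tag{3.2}$$

We suppress the index $n$ for the moment. Define

$$p_j=p+sg+\sum_{k>j}r_kg_k,\qquad 0\le j\le m.$$

Then $\|p_j-p\|\le\kappa R$ and $\|p_0-p\|\le\kappa\mu$. With $a_j=A_j\xi_j-g_j$, we have

$$v_j-p_j=v_{j-1}-p_{j-1}-r_ja_j .$$

For a forward step, this gives

$$\|v_j-p_j\|^2=\|v_{j-1}-p_{j-1}\|^2-2r_j\langle a_j,\xi_j-p_{j-1}\rangle+r_j^2\|a_j\|^2 .$$

For a backward step, it gives

$$\|v_j-p_j\|^2\le\|v_{j-1}-p_{j-1}\|^2-2r_j\langle a_j,\xi_j-p_j\rangle .$$

Both inner products are at least $\|a_j\|^2/L-\kappa R\|a_j\|$. Since $Lr_j\le1$ and $2\kappa R\|a_j\|\le\|a_j\|^2/(2L)+2L\kappa^2R^2$, in both cases

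$$\|v_j-p_j\|^2+\frac{r_j}{2L}\|a_j\|^2\le\|v_{j-1}-p_{j-1}\|^2+2L\kappa^2R^2r_j. \tag{3.3}$$

Next, $v_m=w+sa$ with $a\in\partial\varphi(w)$, and $p_m=p+sg$. Hence

$$\|v_m-p_m\|^2\ge\|w-p\|^2+2s\langle a-g,w-p\rangle\ge\|w-p\|^2+2s\Delta(w). \tag{3.4}$$

By (3.2), $\|x_n-p_0\|^2\le\|x_n-p\|^2+2d\kappa\mu+\kappa^2\mu^2$. By (ii) and (iii),

$$2L\kappa^2R^3+2d\kappa\mu+\kappa^2\mu^2\le\rho\alpha_{n,i}.$$

Summing (3.3) over $j$ and using (3.4), we obtain, for every $i$,

$$\|w_n-p\|^2+\sum_j\frac{r_{n,j}}{2L}\|A_j\xi_{n,j}-A_jp\|^2+2s_n\Delta(w_n)\le\|x_n-p\|^2+\rho\alpha_{n,i}. \tag{3.5}$$

**Step 2: $p$ is never cut off.** Clearly $p\in C_1$. Suppose that $p\in C_n$, fix $i$, and put $v=T_iw_n$. By (3.5),

$$\|v-p\|^2\le\|x_n-p\|^2+\rho\alpha_{n,i}. \tag{3.6}$$

In view of Lemma 2.1, it suffices to prove that $\|x_n\|^2+\|x_0-v\|^2\ge\rho$.

If $\|x_n-x_0\|\le\|x_0\|/2$, then $\|x_n\|^2\ge\|x_0\|^2/4\ge\rho$. Otherwise $d>0$, and (3.2) and (3.6) give $\|v-p\|^2\le d^2-\|x_0\|^2/8$. Therefore

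$$\|x_0-v\|\ge d-\|v-p\|\ge\frac{\|x_0\|^2}{16d}\ge\sqrt\rho .$$

Thus $p\in C_{n+1}$. By induction, the scheme is well defined and (3.5) holds for all $n$.

**Step 3: convergence to a common fixed point.** By (3.2) and Lemma 2.2, $x_n\to z\in K$ with $\|z-x_0\|\le d$. It remains to show that $z\in F$.

Conditions (i) and (ii) give $R_n\to0$. By (2.2) and induction on $j$, $\|v_{n,j}-x_n\|=O(R_n)$. Hence $\xi_{n,j}\to z$, and $w_n\to z$ because $z\in\overline{\operatorname{dom}\varphi}$.

Let $e_{n,i}$ be the right side of (2.4) for $x=x_n$, $v=T_iw_n$, and $\alpha=\alpha_{n,i}$. Then $e_{n,i}\le E_i\alpha_{n,i}$ for some constant $E_i$. Since $x_{n+1}\in C_{n+1}$, Lemma 2.1 yields

$$\|x_n-T_iw_n\|\le2\|x_{n+1}-x_n\|+\sqrt{E_i\alpha_{n,i}}. \tag{3.7}$$

Letting $n\to\infty$, we get $T_iz=z$ for every $i$.

**Step 4: $z\in S$ under (iv).** Since $\sum\|x_{n+1}-x_n\|^2<\infty$, each $N_\varepsilon$ contains infinitely many $n$ with $\|x_{n+1}-x_n\|\le\varepsilon s_n$. We may therefore pass to a subsequence on which $\alpha_{n,1}=o(s_n^2)$ and $\|x_{n+1}-x_n\|=o(s_n)$. On it, $r_{n,j}/s_n\to1$ by (ii), and (3.7) gives

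$$\|x_n-p\|^2-\|w_n-p\|^2\le\|x_n-p\|^2-\|T_1w_n-p\|^2\le2d\|x_n-T_1w_n\|=o(s_n).$$

Dividing (3.5) by $s_n$, we find that $A_j\xi_{n,j}\to A_jp$ and $\Delta(w_n)\to0$ on the subsequence. Hence $A_jz=A_jp$ and, by lower semicontinuity, $\Delta(z)=0$. Thus $z$ minimizes $\Delta$, which means that $-\sum_jA_jz=g\in\partial\varphi(z)$.

**Step 5: $z\in S$ under (iv′).** Write $\sum_jA_j+\nabla\varphi=\nabla f$, and let $L_f$ be a Lipschitz constant of $\nabla f$. For $n\in N_1$, we have $\mu_n\le Ms_n^2$ and $R_n=O(s_n)$. By (2.2), also $\|w_n-x_n\|=O(s_n)$. Consequently,

$$G_n:=\frac{x_n-w_n}{s_n}=\sum_j\frac{r_{n,j}}{s_n}A_j\xi_{n,j}+\nabla\varphi(w_n)=\nabla f(x_n)+O(s_n),\qquad n\in N_1.$$

Suppose that $\gamma:=\|\nabla f(z)\|>0$, and choose $\varepsilon\in(0,1]$ with $E_1\varepsilon\le\gamma^2/2$. Let $n<k$ be consecutive elements of $N_\varepsilon$. Since $x_k\in C_{n+1}$, (2.4) gives

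$$\langle G_n,x_k-x_n\rangle\le-\frac{s_n}{2}\Big(\|G_n\|^2-\frac{\gamma^2}{2}\Big).$$

Replacing $G_n$ by $\nabla f(x_n)$ on the left causes an error $o(s_n)$. Hence, for large $n$,

$$f(x_k)\le f(x_n)-\frac{\gamma^2}{8}s_n+\frac{L_f}{2}\|x_k-x_n\|^2 .$$

We sum over $N_\varepsilon$. The last terms are summable by Lemma 2.2, so $f(x_n)\to-\infty$ along $N_\varepsilon$. This contradicts $x_n\to z$.

In both cases $z\in F$ and $\|z-x_0\|\le d$. Therefore $z=P_Fx_0$. □

*Remark 3.2.* Condition (iii) restricts only the scale of the steps. Multiplying all $r_{n,j}$ and $s_n$ by $t\in(0,1)$ replaces $M$ by $tM$ and preserves (iv) and (iv′). So (iii) and $Lr_{n,j}\le1$ hold once $t$ is small enough.

*Remark 3.3.* In the scheme of [4, Theorem 3.1], take $K=H$ and $F_k(x,y)=\langle B_kx,y-x\rangle$, where $B_k$ is inverse-strongly monotone, and let each $\varphi_k$ have a Lipschitz gradient. That scheme is then (3.1) with $m=5$ and $\varphi=0$, using forward steps for $A,B,D$ and backward steps for $B_k+\nabla\varphi_k$. In the notation of [4],

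$$S=\operatorname{GMEP}(F_1+F_2,\ A+B+D,\ \varphi_1+\varphi_2).$$

Thus, with the parameters of Theorem 3.1, the scheme solves the summed problem even if the three separate problems have no common solution.

## 4. Applications

We return to (1.2), with $K=H$ unless stated otherwise. We say that the scheme *solves* a problem if every $C_n$ is nonempty and $\{x_n\}$ converges to a Pareto optimal point. By Lemma 2.2, weak and strong convergence are equivalent here.

For $\delta>0$, let $\mathcal P(\delta)$ be the class of problems $(H,x_0,h_1,h_2)$ such that

(P1) $h_1,h_2:H\to\mathbb R$ are convex and have $\delta$-Lipschitz gradients;

(P2) $\|x_0\|=1$ and $\|\nabla h_k(x_0)\|\le\delta$ for $k=1,2$;

(P3) for every $t>0$, the set $S_t$ contains a point within distance $1$ of $x_0$.

Running the scheme on $\mathcal P(\delta)$ is the same as running it on $\mathcal P(1)$ with all steps multiplied by $\delta$.

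**Theorem 4.1.** *Let $r_n,\lambda_n>0$ be arbitrary, and let $\alpha_n\in[0,1)$ with $\alpha_n\to0$. The following are equivalent.*

(a) *For some $\delta>0$, scheme (1.2) solves every problem in $\mathcal P(\delta)$ with $\dim H\le2$.*

(b) *For some $\delta,\tau>0$, scheme (1.2) is well defined and converges strongly to $P_{S_\tau}x_0$ for every problem in $\mathcal P(\delta)$.*

(c) *Conditions (1.3) and (1.4) hold for some $\tau,M>0$.*

*If (c) holds, then (b) holds with the same $\tau$.*

*Proof.* Clearly (b) implies (a).

**(c) implies (b).** Condition (1.3) forces $\alpha_n>0$ and $r_n\to0$. Apply Theorem 3.1 with $m=1$, a backward step for $A_1=\nabla h_1$, and

$$r_{n,1}=r_n,\qquad \varphi=\tau h_2,\qquad s_n=\lambda_n/\tau,\qquad T_i=I,\qquad \alpha_{n,i}=\alpha_n.$$

Here $\mu_n=|\lambda_n-\tau r_n|/\tau$ and $R_n\le2r_n+\mu_n$. Hence $R_n^3+\mu_n\le M'\alpha_n$, where $M'$ depends only on the sequences.

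If $\alpha_n\le\varepsilon r_n^2$ and $n$ is large, then $s_n\ge r_n/2$, and so $\alpha_n\le4\varepsilon s_n^2$. Thus (1.4) gives (iv′).

On $\mathcal P(\delta)$ we have $L=\delta$, $d\le1$, $\kappa\le2\delta$, and $\rho\ge1/1024$. Therefore (ii) and (iii) hold for the whole class when $\delta$ is small.

**(a) implies (c).** Except in Step 3, we take $H=\mathbb R$ and $x_0=1$. By Lemma 2.1, the $n$th cut is

$$(x_n-u_n)^2+2(x_n-u_n)(z-x_n)\le e_n:=\alpha_n\Big(\frac{x_n^2}{1-\alpha_n}+(1-u_n)^2\Big). \tag{4.1}$$

The following facts hold whenever all the intervals $C_n$ are nonempty.

(F1) If $(x_n-u_n)^2\le e_n$, then $x_{n+1}=x_n$. Otherwise $x_{n+1}$ is the endpoint of the half-line (4.1). In either case it lies between $x_n$ and $u_n$.

(F2) If $1\in C_n$, then $x_n=1$, and $1\notin C_{n+1}$ exactly when $|u_n-1|>\sqrt{\alpha_n}/(1-\alpha_n)$.

(F3) If $x_n>1$, then $x_n=\min C_n$. Hence $x_{n+1}\ge x_n$, and (4.1) at $z=x_{n+1}$ gives $x_n-u_n\le\sqrt{e_n}$.

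We first use the problems $h_k(x)=a_k(x-p_k)^2/2$ with $0\le a_k\le\delta$ and $p_k\in\{1,2\}$. They belong to $\mathcal P(\delta)$ and satisfy

$$u_n-x_n=\sigma_n(1-\beta_n)(p_1-x_n)+\beta_n(p_2-x_n),\qquad \sigma_n=\frac{a_1r_n}{1+a_1r_n},\quad \beta_n=\frac{a_2\lambda_n}{1+a_2\lambda_n}. \tag{4.2}$$

By (F1), all $x_n,u_n$ lie in $[1,2]$. In particular, $\alpha_n\le e_n=O(\alpha_n)$.

**Step 1: divergence.** Let $N(\varepsilon)=\{n:\alpha_n\le\varepsilon r_n^2\}$, and suppose that $\sum_{N(\varepsilon)}r_n<\infty$. Take $p_1=2$ and $a_2=0$, and choose $a_1>0$ so small that

$$a_1^2\le\varepsilon,\qquad a_1\sum_{n\in N(\varepsilon)}r_n\le\frac12.$$

Since $|u_n-x_n|\le a_1r_n$, (F1) shows that $x_{n+1}=x_n$ for $n\notin N(\varepsilon)$, and that $x_n\le3/2$ for all $n$. But $2$ is the only Pareto optimal point. This contradiction proves (1.4). Interchanging the roles of the objectives proves (1.4) with $\lambda_n$ in place of $r_n$.

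**Step 2: comparison of the steps.** We show that

$$\sup_n\lambda_n<\infty,\qquad \lambda_n=O(r_n+\sqrt{\alpha_n}),\qquad \min\{r_n,1\}=O(\lambda_n+\sqrt{\alpha_n}). \tag{4.3}$$

Take $a_1=\delta$, $p_1=2$, and $p_2=1$. By Step 1 and $\alpha_n\to0$, some index $k$ satisfies $\sigma_k>\sqrt{\alpha_k}/(1-\alpha_k)$. Choose $a_2>0$ so small that $\sigma_k(1-\beta_k)$ satisfies the same inequality. By (F2), $1\notin C_{k+1}$. By (F3) and (4.2), for $n>k$ the numbers $x_n-1$ are bounded away from zero, and

$$\beta_n(x_n-1)\le\sigma_n(1-\beta_n)+\sqrt{e_n}.$$

Hence $\limsup\beta_n<1$, and the first two assertions follow.

Now take $a_1=a_2=\delta$, $p_1=1$, and $p_2=2$. By Step 1 for $\lambda_n$ and (F2), the point $1$ is again cut off. From then on, $x_n-1$ is bounded away from zero and

$$\sigma_n(1-\beta_n)(x_n-1)\le\beta_n+\sqrt{e_n}.$$

Since $\{\lambda_n\}$ is bounded, this gives the third assertion.

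**Step 3: the steps tend to zero.** Otherwise, by (4.3), there is a subsequence on which $r_n\to r\in(0,\infty]$ and $\lambda_n\to\lambda\in(0,\infty)$. In $\mathbb R^2$, take a unit vector $x_0$, put $c=x_0+(1/2,1/2)$ and $Q=\operatorname{diag}(\delta,\delta/2)$, and let

$$h_1(x)=\tfrac12\langle Q(x-c),x-c\rangle,\qquad h_2(x)=\tfrac\delta2\|x-x_0\|^2 .$$

Every $S_t$ lies in the square with opposite corners $x_0$ and $c$, so this problem belongs to $\mathcal P(\delta)$. Let $z=\lim x_n$. The sequence $\{u_n\}$ is bounded, and the argument for (3.7) gives $u_n\to z$.

On the subsequence, $z_n=c+(I+r_nQ)^{-1}(x_n-c)$ has a limit $\zeta$. Put $q=z-\zeta$, and read $1/\infty$ as $0$. The optimality conditions for $z_n$ and $u_n$ give

$$\nabla h_1(z)=Qq+\nabla h_1(\zeta)=(Q+r^{-1}I)q,\qquad \nabla h_2(z)=-q/\lambda .$$

If a coordinate of $q$ vanished, the same coordinate of $z$ would equal both that of $c$ and that of $x_0$, which is impossible. Since $Q$ has distinct eigenvalues, the two gradients are linearly independent. There is therefore a common descent direction at $z$, contradicting (a).

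**Step 4: the weight $\tau$.** By (4.3) and Step 3, for some $\varepsilon_0>0$ the ratios $\lambda_n/r_n$, $n\in N(\varepsilon_0)$, lie in a compact interval $J\subset(0,\infty)$. There is $\tau\in J$ such that

$$\sum_{n\in I(\varepsilon)}r_n=\infty\quad\text{for all }\varepsilon>0,\qquad I(\varepsilon):=\{n\in N(\varepsilon):|\lambda_n/r_n-\tau|<\varepsilon\}. \tag{4.4}$$

Indeed, otherwise finitely many intervals with finite sums would cover $J$, contradicting (1.4).

We claim that *for every one-dimensional problem in $\mathcal P(\delta)$ with $x_0=1$, the limit $z$ belongs to $S_\tau$.* Suppose that $\gamma=h_1'(z)+\tau h_2'(z)\ne0$. By Step 3 and (2.2), $z_n,u_n\to z$. Put

$$G_n=\frac{x_n-u_n}{r_n}=h_1'(z_n)+\frac{\lambda_n}{r_n}h_2'(u_n).$$

For small $\varepsilon$ and all large $n\in I(\varepsilon)$, we have $|G_n-\gamma|\le|\gamma|/2$ and $e_n\le\gamma^2r_n^2/8$. For these $n$ and all $k>n$, (4.1) gives $G_n(x_k-x_n)\le-\gamma^2r_n/16$. Thus

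$$(\operatorname{sgn}\gamma)(x_k-x_n)\le-|\gamma|r_n/24 .$$

Summing over consecutive elements of $I(\varepsilon)$ and using (4.4), we contradict the convergence of $\{x_n\}$. This proves the claim.

**Step 5: test problems.** Put

$$\nu_n=\lambda_n-\tau r_n,\qquad \bar\nu=\sup_n|\nu_n|,\qquad \bar r=\sup_n(r_n+\lambda_n),\qquad E=1+\sup_n\frac1{1-\alpha_n}.$$

For $b\in[1/2,1)$, let $\chi_b(x)=x-P_{[b,3/2]}x$. For $g>0$ with $(1+\tau)g\le\min\{\delta/8,1/(2\bar r)\}$, define convex functions by

$$h_1'=\tau g+\tfrac\delta2\chi_b,\qquad h_2'=-g+\tfrac\delta2\chi_{1/2}. \tag{4.5}$$

Then $S_\tau=[b,3/2]$. The point $\zeta_k=\operatorname{prox}_{r_kh_1}1$ lies in $[1-\tau gr_k,1]\subset[1/2,1]$, and $\operatorname{prox}_{\lambda_kh_2}\zeta_k=\zeta_k+g\lambda_k$. Hence

$$d_k:=\operatorname{prox}_{\lambda_kh_2}\operatorname{prox}_{r_kh_1}1-1=g\nu_k+\tfrac\delta2r_k(b-\zeta_k)_+,\qquad |d_k|\le(1+\tau)g\bar r\le\tfrac12. \tag{4.6}$$

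We claim that *no index $n$ and point $p\in[b,3/2]$ satisfy both*

$$2d_n(1-p)>E\alpha_n, \tag{4.7}$$

$$\text{for each }k<n,\quad d_k^2<\alpha_k\ \text{ or }\ d_k(1-p)>0. \tag{4.8}$$

Suppose that they do. Add $\eta(x-p)^2/2$ to $h_2$, and let $d_k$ now denote the displacements for the new problem. These depend continuously on $\eta$. So, for small $\eta>0$, (4.7) and (4.8) persist and $|d_n|\le1$. Conditions (P1) and (P2) hold, and (P3) holds because both derivatives are negative at $0$ and positive at $2$.

The new problem has $S_\tau=\{p\}$. By Step 4 and Lemma 2.2, $p$ belongs to every $C_k$. Thus, whenever $x_k=1$,

$$d_k^2+2d_k(1-p)\le e_k=\alpha_k\Big(\frac1{1-\alpha_k}+d_k^2\Big). \tag{4.9}$$

For $k<n$, either alternative in (4.8) now gives $d_k^2\le e_k$, and so $x_{k+1}=1$. By induction $x_n=1$, and (4.9) at $k=n$ contradicts (4.7). This proves the claim.

**Step 6: proof of (1.3).** For a given $n$, we use two choices in (4.5).

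*Choice A.* Let $b=1/2$ and $p=1-\frac12\operatorname{sgn}\nu_n$. Then $d_k=g\nu_k$ for all $k$, and

$$2d_n(1-p)=g|\nu_n|.$$

*Choice B.* Let $b=p=1-\tau gr_n/2$. Then $d_k\ge g\nu_k$ for all $k$. Solving the resolvent equation gives $b-\zeta_n=\tau gr_n/(2+\delta r_n)$, so

$$2d_n(1-p)=\tau g^2r_n\nu_n+\frac{\delta\tau^2g^2r_n^3}{4+2\delta r_n}. \tag{4.10}$$

First, every $\alpha_n$ is positive. Indeed, suppose that $n$ is the first index with $\alpha_n=0$. By (4.6), condition (4.8) holds for small $g$. Condition (4.7) holds for Choice A if $\nu_n\neq0$, and for Choice B if $\nu_n=0$. This contradicts Step 5.

Next, fix $M_1$ so large that $g=E/M_1$ is allowed in (4.5) and $Eg\bar\nu<1$. Then

$$|\nu_k|\le M_1\alpha_k\quad\Longrightarrow\quad g^2\nu_k^2\le Eg\bar\nu\,\alpha_k<\alpha_k. \tag{4.11}$$

If there were a first index $n$ with $|\nu_n|>M_1\alpha_n$, Choice A would satisfy both (4.7) and (4.8). Therefore $|\nu_n|\le M_1\alpha_n$ for all $n$.

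Finally, keep this $g$, fix any $n$, and use Choice B. For every $k$, either $d_k>0$, or $g\nu_k\le d_k\le0$ and then $d_k^2<\alpha_k$ by (4.11). Thus (4.8) holds, and so (4.7) fails. By (4.10),

$$\frac{\delta\tau^2g^2}{4+2\delta\bar r}\,r_n^3\le\big(E+\tau g^2\bar rM_1\big)\alpha_n .$$

The constants do not depend on $n$, so (1.3) follows. □

**Corollary 4.2.** *Let $r_n=n^{-a}$, $\lambda_n=\tau n^{-a}$, and $\alpha_n=(n+1)^{-b}$, where $a\in\mathbb R$ and $b,\tau>0$. Scheme (1.2) solves every problem in $\mathcal P(\delta)$, for some $\delta>0$, if and only if*

$$a\le1\qquad\text{and}\qquad 2a<b\le3a .$$

*Proof.* Condition (1.3) means that $b\le3a$. Condition (1.4) means that $b>2a$ and $a\le1$. □

The normalization can be dropped if the scale of the steps may depend on the problem. The second objective may then also be nonsmooth.

**Corollary 4.3.** *Let $\alpha_n\in(0,1)$ tend to zero, and assume (1.3) and (1.4). Let $h_1:H\to\mathbb R$ be convex with Lipschitz gradient, let $h_2:H\to\mathbb R$ be convex and continuous, and suppose that $S_\tau\ne\emptyset$ and $x_0\ne0$. Assume that either $h_2$ has a Lipschitz gradient, or $\sum_{n:\,\alpha_n\le\varepsilon r_n^2}r_n^2=\infty$ for all $\varepsilon>0$. Then, for all sufficiently small $t>0$, scheme (1.2) with steps $tr_n,t\lambda_n$ converges strongly to $P_{S_\tau}x_0$.*

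*Proof.* Make the substitutions used to prove that (c) implies (b). The comparison of $s_n$ with $r_n$ made there gives (iv′) in the first case and (iv) in the second. Apply Theorem 3.1 and Remark 3.2. □

The first objective behaves differently, however small the scale.

**Theorem 4.4.** *Let $\alpha_n\in(0,1)$ tend to zero, and assume (1.3) and (1.4). Let $K=\mathbb R$ or $K=[1,2]$, let $x_0=1$, and, for any $g>0$, put*

$$h_1(x)=2\tau g|x-1|,\qquad h_2(x)=\tfrac g2(x-2)^2 .$$

*Then (1.2) produces $C_n=\emptyset$ for some $n$.*

*Proof.* Suppose not. Then (F1)–(F3) hold. For both choices of $K$, the iterates stay in $[1,2]$, and

$$z_n=\max\{1,\,x_n-2\tau gr_n\},\qquad u_n=z_n+\frac{g\lambda_n}{1+g\lambda_n}(2-z_n).$$

By (1.3) and (1.4), there is a subsequence on which $\alpha_n=o(r_n^2)$, $r_n\to0$, and $\lambda_n/r_n\to\tau$. By (F2), the point $1$ is eventually cut off. After that, $x_n-1$ is bounded away from zero. For large $n$ in the subsequence, (F3) gives

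$$(\tau g+o(1))r_n=2\tau gr_n-g\lambda_n\le x_n-u_n\le\sqrt{e_n}=o(r_n),$$

a contradiction. □

*Remark 4.5.* On $[1,2]$, both objectives in Theorem 4.4 are polynomials. Together with Theorem 4.1, this shows that parameters with $\alpha_n\to0$ which solve the smooth unconstrained class must fail on some arbitrarily small smooth constrained problems. They must also fail on some arbitrarily small unconstrained problems with nonsmooth $h_1$. Theorem 3.1 accommodates a constraint or a nonsmooth term by placing it in the last subproblem only. We do not claim that its condition (iv), which is used for that case, is necessary.
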